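# Corners of optimal Lipschitz shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where an optimal Lipschitz domain can have a corner, for integral shape functionals constrained by the Poisson equation. The data are smooth, and neither the state nor the adjoint state is assumed to have a sign, so tracking functionals are included. Away from one explicit level set of the data, stationary Lipschitz shapes are smooth outside a set of vanishing $(n-2)$-dimensional measure, and local minimisers have no corners if $n\le4$. Restrictions on the dimension are necessary: we construct stationary star-shaped domains with a conical point for every $n\ge3$, and for $n=6$ one that is a strict local minimiser in the $W^{1,\infty}$ topology.

## 1 Introduction

This paper concerns the minimisation, at prescribed volume, of
$$
\mathcal J(\Omega)=\int_\Omega j(x,u)\,dx,\qquad -\Delta u=F\ \text{ in }\Omega,\quad u\in H^1_0(\Omega), \tag{1.1}
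$$
where $F\in C^\infty(\mathbb R^n)$ and $j\in C^\infty(\mathbb R^n\times\mathbb R)$. The model case is the tracking cost $j=\frac12(u-z)^2$. Deckelnick, Herbert and Hinze [DHH22] minimise it over star-shaped domains whose radial function satisfies
$$
f\ge\rho,\qquad |\nabla_Tf|\le L\quad\text{on }\mathbb S^{n-1}. \tag{1.2}
$$
They prove that a minimiser exists and propose steepest descent in $W^{1,\infty}$ to compute it. In their experiments the main advantage of this method is that it can form corners. We ask when there is a corner to be found.

Let $\lambda$ be the multiplier of the volume constraint and let $q\in H^1_0(\Omega)$ solve $-\Delta q=g:=-j_u(x,u)$. The first order condition is
$$
\partial_\nu u\,\partial_\nu q=Q\ \text{ on }\partial\Omega,\qquad Q(x):=j(x,0)-\lambda. \tag{1.3}
$$
The optimal squares in [DHH22] have their boundary in the level set $\{Q=0\}$. We show that for $n\le4$ this level set and the active set of (1.2) are the only places where a corner can occur. By a *corner* we mean a non-smooth boundary point at which the domain has a tangent cone.

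Section 2 states the results and treats stationary shapes. At a singular point with $Q\neq0$, we find that the Green function decays more slowly than the square root of the distance. In Section 3 we show that in low dimensions this contradicts the second order condition. Section 4 contains the singular examples.

For the scalar condition $|\nabla u|^2=Q>0$ with $u>0$, Lipschitz free boundaries are smooth in every dimension. This is due to Caffarelli [Caf87] and De Silva [DeS11] for viscosity solutions, and to Domingo-Pasarin and Ros-Oton [DR26] for weak solutions. Without the Lipschitz hypothesis, minimisers are smooth for $n\le4$ [CJK04, JS15] and can be singular for $n=7$ [DJ09]. The work closest to ours is that of Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov [BMMTV24]; see also [ACS87, MTV23]. They treat minimisers among all open sets for affine costs with $0\le C_1g\le F\le C_2g$. Then $u$ and $q$ are positive and comparable, and the boundary Harnack principle reduces (1.3) to the scalar condition. We use that reduction at regular points. For a tracking cost, however, $q$ may change sign, and $q/u$ may vanish at a boundary point. The resulting singularities have no scalar counterpart, and they are our subject. Convergence of the $W^{1,\infty}$ method to stationary shapes is studied in [DHH23, DHH26].

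## 2 Analysis of stationary shapes

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain that is locally the epigraph of a Lipschitz function. We write $\nu$ for the outer normal, $\sigma$ for surface measure, $Dv:=-\partial_\nu v$, and $S_r(x):=\partial\Omega\cap B_r(x)$. Functions vanishing on $\partial\Omega$ are extended by zero, and $M_v(x,r):=\sup_{B_r(x)}|v|$. We omit the centre when it is clear. The symbol $\approx$ means comparability up to positive constants.

### 2.1 Formulation and main results

Let $O$ be an open set meeting $\partial\Omega$. We call $\Omega$ *stationary in $O$* if, for some $\lambda$, the derivative of $\mathcal J-\lambda|\cdot|$ at $\Omega$ vanishes along all $V\in C_c^\infty(O;\mathbb R^n)$. We call it a *local minimiser in $O$* if $\mathcal J((\mathrm{id}+V)\Omega)\ge\mathcal J(\Omega)$ for all such $V$ that preserve $|\Omega|$ and are small in $W^{1,\infty}$. The required smallness may depend on a compact subset of $O$ containing the support of $V$. Local minimisers are stationary by the multiplier rule.

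Put $\Gamma:=\partial\Omega\cap O\cap\{Q\ne0\}$. Let $\mathcal R$ be the set of points of $\Gamma$ near which $\partial\Omega$ is $C^\infty$, and let $\Sigma:=\Gamma\setminus\mathcal R$. We say that $\Omega$ has a *tangent cone* at $x$ if the graph functions of $(\Omega-x)/r$ converge locally uniformly as $r\to0$.

**Theorem 2.1.** *If $\Omega$ is stationary in $O$, then $\mathcal H^{n-2}(\Sigma)=0$. In particular $\Sigma=\emptyset$ for $n=2$.*

**Theorem 2.2.** *Let $\Omega$ be a local minimiser in $O$. Then $Q\ge0$ on $\partial\Omega\cap O$, and:*

*(i) For $n=4$, $\Sigma=\emptyset$. For $n\ge5$, $\dim_{\mathcal H}\Sigma\le n-3-\sqrt{n/(n-1)}$.*

*(ii) For $n=3$, $\Sigma$ contains no point with a tangent cone, and no point near which $\partial\Omega$ is a graph with Lipschitz constant at most $3$. Moreover $\mathcal H^{1/2}(\Sigma)=0$, and $\Sigma=\emptyset$ if $j_{uu}\le0$.*

**Theorem 2.3.** *For each $n\ge3$ there are smooth data $F\ge0$, $j=Q(x)-g(x)u$ and a star-shaped Lipschitz domain $\Omega^*$ with a corner, which is stationary with $\lambda=0$ and has $Q>0$ on $\partial\Omega^*$. For $n=6$ one can arrange that $\mathcal J(\Omega)>\mathcal J(\Omega^*)$ for every $\Omega=(\mathrm{id}+V)\Omega^*\ne\Omega^*$ with $\|V\|_{W^{1,\infty}(\mathbb R^6)}$ sufficiently small.*

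**Corollary 2.4.** *Let $f$ minimise the tracking functional, with smooth $F$ and $z$, under (1.2) and the volume constraint. Let $E$ be the set of directions having a neighbourhood on which $f>\rho$ and $\operatorname{ess\,sup}|\nabla_Tf|<L$. There is $\lambda$ such that $\frac12z(f(\xi)\xi)^2\ge\lambda$ for all $\xi\in E$. Where this inequality is strict, $\Omega_f$ has no corner if $n\le4$, and $f$ is smooth if $n\in\{2,4\}$, or if $n=3$ and $L\le3\rho$.*

Indeed, small deformations supported in the open cone over $E$ preserve (1.2), so $\Omega_f$ is a local minimiser in that cone.

### 2.2 Harmonic functions in Lipschitz domains

Let $G$ be the minimum of $1$ and the Green function with a fixed pole. Let $k:=DG$, so that $\omega=k\sigma$ is harmonic measure. For $x\in\partial\Omega$ put
$$
\gamma(x,r):=M_G(x,r),\qquad \ell(x,r):=r/\gamma(x,r).
$$
We use the following classical facts, valid for $s\le r\le r_0$ and some $\alpha\in(0,1)$; see [Dah77, JK82, Ken94].

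**(H1)** We have $\gamma(2r)\le C\gamma(r)$ and $\gamma(s)\le C(s/r)^\alpha\gamma(r)$. At points of $\Omega\cap B_r$ whose distance from $\partial\Omega$ is comparable to $r$, $G\approx\gamma(r)$. If $h$ is harmonic in $\Omega\cap B_r$ and vanishes on $S_r$, then for $s\le cr$,
$$
\sup_{\Omega\cap B_s}|h/G|+(r/s)^\alpha\operatorname*{osc}_{\Omega\cap B_s}(h/G)\le CM_h(r)/\gamma(r).
$$
If also $h\ge0$, all values of $h/G$ in $\Omega\cap B_{cr}$ are comparable.

**(H2)** The means of $k$ and $k^2$ over $S_r$ are comparable to $\ell(r)^{-1}$ and $\ell(r)^{-2}$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ with $\sigma(S_r\cap\{k<c_\varepsilon/\ell(r)\})\le\varepsilon r^{n-1}$.

**(H3)** Each $h\in L^2(\sigma)$ has a unique harmonic extension $\mathcal Ph$ with nontangential maximal function in $L^2$, of norm at most $C\|h\|_2$. If $v\in H_0^1(\Omega)$ and $\Delta v\in L^\infty$, then $\nabla v$ has its nontangential maximal function in $L^2$ and has boundary values $-Dv\,\nu$. Rellich's identity gives
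$$
\int_{S_{r/2}}|Dv|^2d\sigma\le Cr^{n-3}\big(M_v(r)+r^2\|\Delta v\|_\infty\big)^2. \tag{2.1}
$$

**(H4)** For $h,h'\in H^{1/2}(\partial\Omega)$ the Douglas–Doob formula [Doo62] reads
$$
\mathcal E(h,h'):=\int_\Omega\nabla\mathcal Ph\cdot\nabla\mathcal Ph'=\frac12\iint K(x,y)(h_x-h_y)(h'_x-h'_y)\,d\sigma\, d\sigma,
$$
where subscripts denote evaluation. Here $K(x,y)=k_xk_y\mathcal N(x,y)$. The Naïm kernel $\mathcal N(x,y)$ is the limit of $(d\omega^X/d\omega)(y)/G(X)$ as $X\to x$, where $\omega^X$ is harmonic measure with pole $X$. The boundary Harnack principle gives
$$
\mathcal N(x,y)\approx\frac{|x-y|^{2-n}}{\gamma(x,|x-y|)^2},\qquad \frac{d\omega^X}{d\omega}(y)\le C\frac{|X-y|^{2-n}}{\gamma(y,|X-y|)}.
$$

The volume form of the derivative of $\mathcal J-\lambda|\cdot|$ is the integral of the divergence of
$$
(j-\lambda+\nabla u\cdot\nabla q-Fq)V-(V\cdot\nabla u)\nabla q-(V\cdot\nabla q)\nabla u.
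$$
By (H3) it equals $\int(Q-Du\,Dq)V\cdot\nu\,d\sigma$. So stationarity is equivalent to (1.3) almost everywhere on $\partial\Omega\cap O$.

We also need a version of (H1) with a right hand side. Let $v$ vanish on $S_r(x)$, and let $h_s$ be its harmonic replacement in $\Omega\cap B_s(x)$. Suppose that $|v-h_s|\le e(s)$, with $e$ increasing and doubling. For bounded $\Delta v$ we may take $e(s)=Cs^2$. Applying (H1) to $h_r$ and to the differences $h_{2^{-i-1}r}-h_{2^{-i}r}$, and summing, we get
$$
\frac{M_v(s)+e(s)}{\gamma(s)}\le C\Big(\frac{M_v(r)}{\gamma(r)}+\int_s^r\frac{e(t)}{t\gamma(t)}\,dt\Big),\qquad s\le r/2. \tag{2.2}
$$

### 2.3 Comparing the states with the Green function

Let $\Omega$ be stationary and fix $x_0\in\Gamma$. From now on centres lie in a small neighbourhood of $x_0$ in $\partial\Omega$, radii are small, and constants are uniform in both.

**Lemma 2.5.** *We have $\ell\le C$. If $v\in H^1_0(\Omega)$ and $\Delta v\in L^\infty$, then near $x_0$ we have $|v|\le CG$ and $Dv=b_vk$, where $b_v$ is Hölder continuous and*
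$$
|b_v(x)-(h_r/G)(x)|\le C\int_0^r\ell(x,s)\,ds. \tag{2.3}
$$
*The numbers $b_u(x_0)$ and $b_q(x_0)$ are not both zero.*

*Proof.* By (1.3), (2.1) and the Cauchy–Schwarz inequality,
$$
cs^2\le(M_u(s)+s^2)(M_q(s)+s^2). \tag{2.4}
$$
With (2.2) this yields $\ell(s)\le C(1+\int_s^{r_0}\ell)$, so $\ell\le C$ by Gronwall's lemma. Now (2.2) gives $M_v\le C\gamma$, that is, $|v|\le CG$.

By (H1), the values at $x$ of $h_s/G$ and $h_{s/2}/G$ differ by at most $Cs\ell(s)$. They therefore converge to a limit $b_v(x)$ satisfying (2.3). Summing the oscillation estimates in (H1) gives $|v-b_v(x)G|\le Cs^\alpha\gamma(s)$ in $B_s(x)$. This implies both $b_v\in C^\alpha$ and $Dv=b_vk$.

For the last assertion, first let $h$ be harmonic in $\Omega\cap B_r(x_0)$, vanish on $S_r$, and satisfy $(h/G)(x_0)=0$. The harmonic replacements of $h^+$ and $h^-$ in $\Omega\cap B_s$ have the same quotient with $G$ at $x_0$. Hence $M_h(cs)\le C\min_\pm M_{h^\pm}(s)$ by (H1).

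On each sphere about $x_0$ the supports of $h^\pm$ omit a cap of fixed aperture. By symmetrisation and the Friedland–Hayman inequality, their characteristic constants sum to at least $2+2\varepsilon$ for some $\varepsilon>0$. The Alt–Caffarelli–Friedman differential inequality [ACF84], [CS05, Chapter 12] then gives $M_{h^+}(s)M_{h^-}(s)\le C(s/r)^{2+2\varepsilon}M_h(r)^2$. Thus $M_h(s)\le C(s/r)^{1+\varepsilon}M_h(r)$.

If $b_v(x_0)=0$, apply this to $h=h_r-(h_r/G)(x_0)\,G$. By (2.3), $|v-h|\le Cr^{1+\alpha}$ in $B_r$. Hence
$$
M_v(s)\le C(s/r)^{1+\varepsilon}M_v(r)+Cr^{1+\alpha},
$$
and iteration gives $M_v(s)=o(s)$. By (2.4) this cannot hold for both $u$ and $q$. ∎

We may therefore choose $(u_1,u_2)$ among $\pm(u,q)$ and $\pm(q,u)$ so that $Du_1\approx k$ near $x_0$. Write $b_i=b_{u_i}$, $M_i=M_{u_i}$ and $F_i=-\Delta u_i$. Then
$$
b_1b_2k^2=Q,\qquad |\nabla F_i|\le C(1+|\nabla u|),\qquad \operatorname*{osc}_{\Omega\cap B_s}F_i\le C\gamma(s). \tag{2.5}
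$$

**Lemma 2.6.** *We have $M_2(r)\approx r\ell(r)$, and $\ell(s)\le C\ell(r)$ for $s\le r$. Consequently $k\ge c/\ell(x,r)$ almost everywhere on $S_r(x)$.*

*Proof.* Put $I:=r^{2-n}\int_{S_{r/2}}|Du_2|\,d\sigma$. Use $|Du_2|\le C/k$ outside the small set in (H2), and (2.1) on that set. Since $r\le\ell(r)$, this gives, for any $\varepsilon>0$,
$$
I\le\varepsilon M_2(r)+C_\varepsilon r\ell(r).
$$
We also claim that $M_2(r/4)\le\frac1{64}M_2(r)+C(I+r^2)$. Otherwise, rescale a sequence of counterexamples to $B_1$ and divide by $M_2(r)$. Boundary Hölder estimates give a nonzero limit which is harmonic in all of $B_{1/2}$. This limit vanishes on an exterior ball, which is impossible.

Thus $M_2(r/4)\le\frac1{32}M_2(r)+Cr\ell(r)$. Passing from $r$ to $r/4$ reduces $r\ell(r)$ by a factor of at most $16$, so iteration gives $M_2(r)\le Cr\ell(r)$. The reverse bound follows from (2.4), $M_1\le C\gamma$, and $r^2=o(r\ell(r))$.

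Now (2.4) and (2.2) give $\ell(s)^2\le C\ell(r)^2+Cr\sup_{t\le r}\ell(t)$. Taking the supremum over $s$ and using $r\le\ell(r)$ proves the second claim. The third follows by letting $s\to0$ in (H2). ∎

### 2.4 Regular and singular points

**Lemma 2.7.** *If $b_2(x)\ne0$, then $x\in\mathcal R$.*

*Proof.* By (2.5), $k$ is positive and Hölder continuous near $x$, so $\gamma(r)\approx r$ there. We check that $|\nabla G|=k$ holds in the viscosity sense; compare [DR26].

Let $y$ be a nearby boundary point with a one-sided tangent ball and inner normal $e$. A subsequence of $G(y+r\,\cdot)/r$ converges locally uniformly and in $H^1_{\rm loc}$. The limit is positive and harmonic on a Lipschitz epigraph and zero elsewhere. By [CS05, Lemma 11.17] it is linear on the half-space $\{X\cdot e>0\}$, so it equals $m(X\cdot e)^+$ with $m>0$. Passing to the limit in Rellich's identity
$$
\int_\Omega\big(2\nabla G\cdot\nabla V\,\nabla G-|\nabla G|^2\operatorname{div}V\big)=\int_{\partial\Omega}k^2\,V\cdot\nu\,d\sigma
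$$
gives $m=k(y)$, as required.

A Lipschitz free boundary of a viscosity solution with positive Hölder datum is $C^{1,\alpha'}$ [DeS11, Theorem 1.2]. If $\partial\Omega\in C^{i,\alpha'}$, then $u/G,\,q/G\in C^{i,\alpha'}$ by [DS15, Theorems 2.4 and 3.1], and so $k\in C^{i,\alpha'}$. In the coordinates $(x',G)$, the height $\psi=x_n$ solves the Euler–Lagrange equation of $\int(1+|\nabla'\psi|^2)/\psi_n$ with conormal datum $k^2$. Difference quotients and Schauder estimates give $\psi\in C^{i+1,\alpha'}$. The claim follows by induction. ∎

The next lemma is where the graph structure is used decisively.

**Lemma 2.8.** *If $b_2(x)=0$, then*
$$
\int_0^r\frac{ds}{\gamma(x,s)^2}\le\frac{Cr}{\gamma(x,r)^2}. \tag{2.6}
$$
*In particular $\ell(s)\le C(s/r)^{1/2}\ell(r)$ for $s\le r$, and $\gamma(s)^2/s\to\infty$ as $s\to0$.*

*Proof.* Changing the sign of $u_2$ in this proof if necessary, assume $Du_2\approx1/k$. Let $e$ be the direction of the epigraph and $v:=\partial_eu_2$. Then $v\approx1/k$ on $S_r$. Write $v=v_0+v_1$ with $v_0:=\mathcal P[v1_{S_r}]$. Lemma 2.6 gives $0\le v_0\le C\ell(r)$. By (H4) and Fatou's lemma,
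$$
\liminf_{X\to x}\frac{v_0(X)}{G(X)}\ge c\int_{S_r}\mathcal N(x,y)\,d\sigma_y\ge c\int_0^r\frac{ds}{\gamma(s)^2}. \tag{2.7}
$$

By uniqueness in (H3), $v-\mathcal P[v|_{\partial\Omega}]$ is the $H_0^1$ solution with right hand side $\partial_eF_2$. Thus $v_1$ vanishes on $S_r$ and $-\Delta v_1=\partial_eF_2$. By Caccioppoli's inequality and Lemma 2.6, its quadratic mean over $B_r$ is at most $C\ell(r)$. The local maximum estimate and (2.5) then give $|v_1|\le C\ell(r)$ in $B_{r/2}$.

The maximum estimate for right hand sides in divergence form shows that (2.2) applies to $v_1$ with $e(s)=Cs\gamma(s)$, at every centre in $S_{r/4}$. Hence, near $x$,
$$
|v_1|\le C\big(\ell(r)/\gamma(r)+r\big)G\le Cr\gamma(r)^{-2}G.
$$

Suppose that (2.6) fails for a sufficiently large constant. Then (2.7) gives $\partial_eu_2\ge mG$ near $x$ for some $m>0$. Integrating in direction $e$, we find that $u_2\ge0$ near $x$ and $u_2(x+se)\ge cms\gamma(s)$. For small $s$, apply (H1) to the nonnegative replacement $h_s$, and then use (2.3) and Lemma 2.6. This gives
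$$
b_2(x)\ge cms-Cs\ell(s).
$$
But $b_2(x)=0$ forces $k\to\infty$ at $x$ by (2.5), so $\ell(s)\to0$ by (H2). The right hand side is then positive for small $s$, a contradiction.

The two consequences follow from $s/\gamma(s)^2\le\int_0^s\gamma^{-2}$. ∎

*Proof of Theorem 2.1.* At $x\in\Sigma$, Lemmas 2.7 and 2.8 and (H2) give
$$
r^{2-n}\int_{S_r}k^2d\sigma\approx\gamma(r)^2/r\to\infty.
$$
The finite measure $k^2\sigma$ can have infinite $(n-2)$-density only on an $\mathcal H^{n-2}$-null set. ∎

## 3 Analysis of local minimisers

In this section $\Omega$ is a local minimiser in $O$. We write $\mathcal E(h):=\mathcal E(h,h)$.

### 3.1 Calculating the second derivative

Let $V$ be smooth, with support meeting $\partial\Omega$ only in $\mathcal R$. Put $\varphi=V\cdot\nu$ and $H=-\operatorname{div}_{\partial\Omega}\nu$. We differentiate the boundary form of the first derivative, whose density $Q-\nabla u\cdot\nabla q$ vanishes at $\Omega$; see [HP18, Chapter 5].

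The shape derivative of the state is $u'=\mathcal P[\varphi Du]$. That of the adjoint state solves $\Delta q'=j_{uu}u'$ with boundary values $\varphi Dq$. Also $\partial_\nu(\nabla u\cdot\nabla q)=2HQ+FDq+gDu$. Green's formula therefore gives the second derivative of $\mathcal J-\lambda|\cdot|$ as
$$
\mathcal B(\varphi)=2\mathcal E(\varphi Du,\varphi Dq)+\int_\Omega j_{uu}\,\mathcal P[\varphi Du]^2+\int_{\mathcal R}(\partial_\nu Q-FDq-gDu-2HQ)\varphi^2d\sigma. \tag{3.1}
$$
Local minimality implies $\mathcal B(\varphi)\ge0$ if $\int\varphi\,d\sigma=0$. By density, this holds for Lipschitz $\varphi$ with compact support in $\mathcal R$.

Suppose $Q<0$ at a point of $\mathcal R$. Extend $a=Dq/Du$ from a neighbourhood of this point to a smooth negative function on $\bar\Omega$. For $h=\varphi Du$ supported there,
$$
\mathcal E(h,ah)=\int_\Omega\nabla\mathcal Ph\cdot\nabla(a\mathcal Ph)\le-c\,\mathcal E(h)+C\|h\|_2^2.
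$$
Then $\mathcal E(h)\le C\|h\|_2^2$ on an infinite dimensional space, contradicting the compactness of $H^{1/2}\subset L^2$. Since $\mathcal R$ is dense in $\Gamma$, we conclude that $Q\ge0$ on $\partial\Omega\cap O$.

Now let $n\ge3$ and $x_0\in\Sigma$. Fix $t_1$ and $p$ with
$$
1<t_1<1+\sqrt{2-p},\qquad \tfrac{n-2}{n-1}<p<1.
$$
Thus $t_1$ can be arbitrarily close to $1+\sqrt{n/(n-1)}>2$. Put $A:=\max(|\nabla u_1|,c_0)$, where $c_0>0$ is so small that $Du_1\ge2c_0$ near $x_0$. Then $A\in L^2(\sigma)$, and $A\approx k$ on the boundary near $x_0$.

In the spirit of [SSY75], we shall combine stability with a differential inequality and test with powers of $A$. We have
$$
\Delta|\nabla u_1|^p=p|\nabla u_1|^{p-2}\big(|\nabla^2u_1|^2-(2-p)|\nabla|\nabla u_1||^2-\nabla u_1\cdot\nabla F_1\big).
$$
Since $2-p<n/(n-1)$, the refined Kato inequality of [SW60] gives $\Delta A^p\ge-C(1+|\nabla u|)$ in $\Omega$.

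Let $W$ be a large multiple of the torsion function minus $u^2/2$. Then $-\Delta W\ge1+|\nabla u|$, and $|W|\le CG$ near $x_0$ by Lemma 2.5. The function $A^p-CW$ is subharmonic and has its nontangential maximal function in $L^2$. Hence $A^p\le\mathcal P[A^p]+CW$, with equality on the boundary. On $\mathcal R$ we have $\partial_\nu A=HA+F_1$ near $x_0$, so taking normal derivatives gives
$$
H\ge\frac{\partial_\nu\mathcal P[A^p]}{pA^p}-Ck. \tag{3.2}
$$

### 3.2 A Caccioppoli inequality

The first term of (3.1) pairs two different harmonic extensions, so the Dirichlet principle is not available. We compare it with (3.2) pointwise under the kernel $K$ instead.

**Lemma 3.1.** *Let $\delta\in\mathbb R$, $|\tau|\le1$ and $\eta_x,\eta_y\in[0,1]$. Let $\Phi_x,\Phi_y>0$, with $\xi:=\log(\Phi_x/\Phi_y)$ between $0$ and $t_1\delta$. Put $\phi=\eta\Phi$, $\bar\eta=\eta_x-\eta_y$ and*
$$
T:=\phi_x^2(1-p-e^{-p\delta})+\phi_y^2(1-p-e^{p\delta})+2p\,\phi_x\phi_y\cosh(\delta-\tau).
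$$
*Then*
$$
T\ge c(\phi_x-\phi_y)^2-C(\bar\eta^2+\tau^2)\big(\Phi_x^2(1+e^{-\delta})+\Phi_y^2(1+e^{\delta})\big). \tag{3.3}
$$

*Proof.* By symmetry let $\delta\ge0$, so that $\Phi_x\ge\Phi_y$. For $\delta$ above some $\delta_0(p)$,
$$
T\ge\tfrac{1-p}2(\phi_x^2+\phi_y^2)+e^{p\delta}\phi_y(4\phi_x-\phi_y).
$$
If $\eta_x\ge\eta_y/2$, the last term is nonnegative. Otherwise it is at least $-4\bar\eta^2\Phi_y^2e^\delta$.

Now let $\delta\le\delta_0$. Denote by $T_0$ the value of $T$ for $\eta_x=\eta_y=1$ and $\tau=0$. The function $s\mapsto\cosh\sqrt s$ is convex with slope at least $\frac12$. Therefore
$$
\begin{aligned}
\frac{T_0}{2\Phi_x\Phi_y}&=(1-p)\cosh\xi+p\cosh\delta-\cosh(\xi-p\delta)\\
&\ge\tfrac12\big[(1-p)\xi^2+p\delta^2-(\xi-p\delta)^2\big]=\tfrac p2\big[(2-p)\delta^2-(\xi-\delta)^2\big]\ge c\delta^2.
\end{aligned}
$$
Expand $T$ with $\eta_x=\eta_y+\bar\eta$. For $\tau=0$, the coefficient of $\eta_y\bar\eta$ is $O(\delta\Phi_x^2)$. Also $\cosh(\delta-\tau)\ge\cosh\delta-C\delta|\tau|$. Young's inequality gives
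$$
T\ge\Phi_x^2\big(c\eta_y^2\delta^2-C\bar\eta^2-C\tau^2\big).
$$
Finally, $(\phi_x-\phi_y)^2\le C\Phi_x^2(\eta_y^2\delta^2+\bar\eta^2)$. ∎

In the next statement all balls are centred at $x_0$. Put $\epsilon(r):=\gamma(r)^2$ if $n\ge4$ or $j_{uu}\le0$, and $\epsilon(r):=\gamma(r)^4/r$ otherwise.

**Proposition 3.2.** *Let $m>0$, $M\ge1$ and $0<t\le t_1$. Let $\Phi=\min(mA,M)^t$ on $S_r$, and $\Phi=0$ elsewhere. If $0\le\eta\le1$ is supported in $B_r$ and $|\nabla\eta|\le4/r$, then*
$$
r^{2-n}\mathcal E(\eta\Phi)\le\frac C{\omega(S_r)}\int_{S_r}\Phi^2d\omega+CM^{2t}\epsilon(r), \tag{3.4}
$$
*with $C$ independent of $m$, $M$ and $r$.*

*Proof.* In Steps 1 and 2, $\eta$ is any Lipschitz function with values in $[0,1]$ and support in $B_r\setminus\Sigma$. Put $\phi=\eta\Phi$ and $\varphi=\phi/\sqrt Q$. Note that $r\le C\gamma(r)^2\le C\epsilon(r)$ by Lemma 2.8.

*Step 1: the term with $j_{uu}$ and the volume constraint.* We have $|\mathcal P[\varphi Du]|\le CM^th$, where $h:=\mathcal P[k1_{S_r}]$. By (H2) and (H3),
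$$
\int_{\Omega\cap B_{2r}}h^2\le Cr\int_{S_r}k^2\le Cr^{n-2}\gamma(r)^2.
$$
At distance $s\ge2r$ from $x_0$, (H4) gives $h\le Cr^{n-3}\gamma(r)^2s^{2-n}/\gamma(s)$. Hence
$$
\int_{\Omega\setminus B_{2r}}h^2\le Cr^{2n-6}\gamma(r)^4\int_r^{\operatorname{diam}\Omega}\frac{s^{3-n}}{\gamma(s)^2}\,ds.
$$
For $n\ge4$ the last integral is at most $Cr^{4-n}\gamma(r)^{-2}$ by (H1). For $n=3$ it is bounded by (2.6). So the second term of (3.1) is at most $CM^{2t}\epsilon(r)r^{n-2}$ in every case.

Fix $\varphi_0\in C_c^\infty(\mathcal R)$ with integral $1$, and apply stability to $\varphi-(\int\varphi)\varphi_0$. The supports of $\varphi$ and $\varphi_0$ are a fixed distance apart. By (H3), (H4) and $k\in L^2$, their mixed term in $\mathcal B$ is $O(M^t)$. As $\int\varphi\le CM^tr^{n-1}$, we get $\mathcal B(\varphi)\ge-CM^{2t}r^{n-1}$.

*Step 2: the main terms.* Put $\delta=\log(A_x/A_y)$. Put $\tau=\frac12\log(Q_x/Q_y)$ if $x,y\in S_r$, and $\tau=0$ otherwise. By (H4) and (1.3),
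$$
2\mathcal E(\varphi Du,\varphi Dq)=\iint K\big(\phi_x^2+\phi_y^2-2\phi_x\phi_y\cosh(\delta-\tau)\big).
$$
By (3.2),
$$
2\int H\phi^2\ge\frac1p\iint K\big(\phi_x^2(1-e^{-p\delta})+\phi_y^2(1-e^{p\delta})\big)-C\int\phi^2d\omega.
$$
To justify (H4) here, split $A^p$ into a function in $C_c^\infty(\mathcal R)$ and an $L^2$ function $h'$ vanishing near the support of $\phi$. On that support, $D\mathcal Ph'(x)=\int K(x,y)h'_y\,d\sigma_y$ by the definition of $K$.

Inserting these formulae into (3.1) and using Step 1, we find
$$
\iint KT\le C\int\Phi^2d\omega+CM^{2t}\epsilon(r)r^{n-2}.
$$
Lemma 3.1 applies when $x,y\in S_r$. If one of the points lies outside $S_r$, (3.3) is immediate. By symmetry,
$$
\mathcal E(\phi)\le C\iint K(\bar\eta^2+\tau^2)\Phi_x^2\Big(1+\frac{A_y}{A_x}\Big)+C\int\Phi^2d\omega+CM^{2t}\epsilon(r)r^{n-2}. \tag{3.5}
$$

*Step 3: a kernel estimate.* For $x$ near $x_0$ and small $\varepsilon$,
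$$
\int K(x,y)\min\Big(1,\frac{|x-y|^2}{\varepsilon^2}\Big)\Big(1+\frac{A_y}{A_x}\Big)d\sigma_y\le\frac{Ck_x}{\gamma(x,\varepsilon)}. \tag{3.6}
$$
Indeed, (H2) and Lemma 2.6 give $\int_{S_s(x)}k(1+A/A_x)\,d\sigma\le Cs^{n-2}\gamma(x,s)$. So the dyadic annulus of radius $s$ contributes at most $Ck_x\min(1,s^2/\varepsilon^2)/\gamma(x,s)$. These terms sum geometrically, by Lemma 2.6 for $s\le\varepsilon$ and by (H1) for $s\ge\varepsilon$. Points at a fixed distance from $x$ contribute at most $Ck_x$, since $k,A\in L^2$.

*Step 4: removing the singular set.* Now let $\eta$ be as in the statement. Let $Z_\varepsilon$ be the $3\varepsilon$-neighbourhood of $\Sigma\cap\bar B_r$ in $\partial\Omega$. Choose $0\le\zeta\le1$ vanishing near $\Sigma\cap\bar B_r$, equal to $1$ on $\partial\Omega\setminus Z_\varepsilon$, and with $|\nabla\zeta|\le1/\varepsilon$. Apply (3.5) to $\eta\zeta$.

By (3.6) at radius $r$, the terms arising from $\eta$ and $\tau$ are at most $C\gamma(r)^{-1}\int\Phi^2d\omega$. The term arising from $\zeta$ is at most
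$$
CM^{2t}\int_{Z_\varepsilon}\int K\min\Big(1,\frac{|x-y|^2}{\varepsilon^2}\Big)\Big(1+\frac{A_y}{A_x}+\frac{A_x}{A_y}\Big)d\sigma_y\,d\sigma_x.
$$
We claim that the inner integral is at most $Ck_x^2$. For the first two weights this follows from (3.6), because Lemmas 2.6 and 2.8 give $1/\gamma(x,\varepsilon)\le C\gamma(x,\varepsilon)/\varepsilon\le Ck_x$ on $Z_\varepsilon$. By (H4) the third weight contributes at most
$$
Ck_x^2\Big(1+\int_0^{r_0}\min(1,s^2/\varepsilon^2)\,\gamma(x,s)^{-2}\,ds\Big).
$$
The integral is bounded: use Lemma 2.6 for $s\le\varepsilon$, and (2.6) at a nearest point of $\Sigma$ for $s\ge\varepsilon$.

Since $\sigma(\Sigma)=0$, we have $\int_{Z_\varepsilon}k^2\to0$. Lower semicontinuity of $\mathcal E$ and $\omega(S_r)\approx r^{n-2}\gamma(r)$ now give (3.4). ∎

### 3.3 The size of the singular set

By (H1) and (H2), $\omega(S_s(y))\le C(s/r)^{n-2+\alpha}\omega(S_r)$ for $y\in S_r$ and $s\le r$. Put $\chi=1+\alpha/(n-2)$. Adams' trace inequality [Maz11, Section 1.4], applied to an $H^1(\mathbb R^n)$ extension of $\mathcal P\phi$, gives
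$$
\Big(\frac1{\omega(S_r)}\int|\phi|^{2\chi}d\omega\Big)^{1/\chi}\le Cr^{2-n}\mathcal E(\phi)\qquad\text{if }\operatorname{supp}\phi\subset S_r. \tag{3.7}
$$
Let $Y:=\min(\ell(r)A,M)$. Its $\omega$-mean over $S_r$ is bounded by (H2). Starting from $t=\frac12$, alternate (3.4) and (3.7), halving the radius each time. After a fixed number of steps we reach $t=t_1$. Thus, provided $M^{2t_1}\epsilon(r)\le1$, there is $\phi\ge0$ supported in $S_r$ with
$$
\phi=Y^{t_1}\ \text{ on }S_{2c_1r},\qquad\mathcal E(\phi)\le Cr^{n-2}, \tag{3.8}
$$
where $c_1$ and $C$ do not depend on $M$ or $r$.

**Lemma 3.3.** *Let $0\le d<n-2$. Suppose that along a sequence $r\to0$ we have $\epsilon(r)\to0$, and $\Sigma\cap\bar B_{c_1r}$ carries a probability measure $\mu$ with $\mu(B_s(y))\le C(s/r)^d$ for all $y$ and $s$. Then $d\le n-2-t_1$.*

*Proof.* Fix $\vartheta<c_1$, put $M=\vartheta^{-1/2}$, and take $r$ so small that (3.8) holds. For $y\in\operatorname{supp}\mu$, Lemmas 2.6 and 2.8 give
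$$
A\ge c/\ell(y,\vartheta r)\ge c\vartheta^{-1/2}/\ell(r)\quad\text{on }S_{\vartheta r}(y).
$$
Let $\tilde\mu$ be the $\mu$-average of the normalised surface measures on these sets. Then $\tilde\mu(B_s)\le C(s/r)^d$ for $s\ge\vartheta r$, and $\tilde\mu(B_s)\le C\vartheta^d(s/\vartheta r)^{n-1}$ for $s\le\vartheta r$. Its Newtonian energy is therefore at most $Cr^{2-n}\vartheta^{d+2-n}$. By duality and (3.8),
$$
c\vartheta^{-t_1}\le\Big(\int\phi\,d\tilde\mu\Big)^2\le C\vartheta^{d+2-n}.
$$
Let $\vartheta\to0$. ∎

*Proof of Theorem 2.2 (i).* Here $\epsilon(r)\to0$. If $n=4$ and $x_0\in\Sigma$, take $t_1>2$, $d=0$ and the Dirac mass at $x_0$. This contradicts Lemma 3.3.

Let $n\ge5$ and $\mathcal H^d(\Sigma)>0$ for some $0<d<n-2$. Choose $x_0\in\Sigma$ at which the Hausdorff content $\mathcal H^d_\infty$ of $\Sigma$ has positive upper density. Frostman's lemma supplies the measures required in Lemma 3.3. Finally let $t_1\to1+\sqrt{n/(n-1)}$. ∎

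### 3.4 The case $n=3$

*Proof of Theorem 2.2 (ii).* Lemma 3.3 with $d=0$ shows that $\liminf\epsilon(r)>0$ at each $x_0\in\Sigma$. Thus $\Sigma=\emptyset$ if $j_{uu}\le0$, and in general
$$
\liminf_{r\to0}r^{-1/4}\gamma(x_0,r)>0. \tag{3.9}
$$
By (H2), $k^2\sigma$ has positive $\frac12$-dimensional density at every point of $\Sigma$. Since it gives no mass to $\Sigma$, we get $\mathcal H^{1/2}(\Sigma)=0$.

*Lipschitz constant at most $3$.* Near $x_0$ the domain lies in a circular cone $\{\theta<\theta_1\}$ with $\cos\theta_1=-3/\sqrt{10}$. The Legendre function of degree $\frac14$ has the expansion
$$
P_{1/4}(\cos\theta)=1-\sum_{i\ge1}a_i\sin^{2i}(\theta/2),\qquad a_1=\tfrac5{16},\qquad \frac{(i+1)a_{i+1}}{ia_i}=1-\frac5{16\,i(i+1)}.
$$
Thus $a_2=\frac{135}{1024}$, and $ia_i<\frac14$ for $i\ge3$. On $[0,\theta_1]$ we have $\cos^2(\theta/2)>\frac1{40}$, whence
$$
P_{1/4}(\cos\theta)\ge0.93+\tfrac14\log\cos^2(\theta/2)>0.
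$$
Positivity persists for some degree $\mu>\frac14$. The barrier $r^\mu P_\mu(\cos\theta)$ gives $\gamma(r)\le Cr^\mu$, contradicting (3.9).

*Tangent cones.* Suppose there is a tangent cone at $x_0$. By the boundary Harnack principle, it carries up to a factor only one positive harmonic function vanishing on its boundary. Write this function as $r^\mu\psi_1$. Rescalings of $G$ converge to it, so $\gamma(sr)/\gamma(r)\to s^\mu$. By (3.9), $0<\mu\le\frac14$.

By Lemma 2.6, a subsequence of $u_2(x_0+r\,\cdot)/(r\ell(r))$ converges to a function $w$ with $M_w(s)\approx s^{2-\mu}$ for all $s>0$. It is harmonic in the cone and zero outside. It is subharmonic in $\mathbb R^3$, because $Du_2>0$. Separation of variables gives $w=r^{2-\mu}\psi_2$. Put
$$
\Lambda_1=\mu(\mu+1)\le\tfrac5{16},\qquad \Lambda_2=(2-\mu)(3-\mu)\in[\tfrac{77}{16},6).
$$
Then $\mathfrak m:=(\Delta_{\mathbb S^2}+\Lambda_2)\psi_2$ is a nonzero nonnegative measure in $H^{-1}(\mathbb S^2)$ which annihilates $\psi_1$ and $\psi_2$. Let $m_l$ be the squared norm of its projection onto spherical harmonics of degree $l$. Nonnegativity gives $m_1\le3m_0$ and $m_0>0$. Put
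$$
I(\Lambda):=\sum_{l\ge0}\frac{m_l}{l(l+1)-\Lambda}.
$$
The identity $\langle\mathfrak m,\psi_2\rangle=0$ says that $I(\Lambda_2)=0$.

We claim that $I(\Lambda_1)\ge0$. For the form $\int_{\mathbb S^2}(|\nabla v|^2-\Lambda_1v^2)$, the function $\psi_1$ is a null vector. It is orthogonal to $(-\Delta_{\mathbb S^2}-\Lambda_1)^{-1}\mathfrak m$, on which the form takes the value $I(\Lambda_1)$. If this value were negative, the form would be nonpositive on a two dimensional space. That is impossible, since it is positive on nonzero functions of mean zero.

In $I(\Lambda_1)-I(\Lambda_2)$ all terms with $l\ge2$ are nonpositive. Hence
$$
0\le I(\Lambda_1)-I(\Lambda_2)\le m_0\Big(-\frac{16}5+\frac{16}{77}+3\Big(\frac{16}{27}+\frac{16}{45}\Big)\Big)<0,
$$
a contradiction. ∎

## 4 Examples

We now prove Theorem 2.3. Let $r=|x|$, and let $\theta$ be the angle between $x$ and a fixed unit vector $e$.

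### 4.1 A stationary shape with a conical point

Let $n\ge3$. Consider the two lowest positive degrees of axially symmetric homogeneous harmonic functions in the cone $\{\theta<\theta_0\}$ that vanish on its boundary. They depend continuously on $\theta_0$ and equal $1$ and $3$ for $\theta_0=\pi/2$. They tend to $0$ and $1$ as $\theta_0\to\pi$, because a point of $\mathbb S^{n-1}$ has zero capacity. So their sum is $2$ for some $\theta_0\in(\pi/2,\pi)$.

This gives $\beta\in(0,1)$ and functions, harmonic in $\{\theta<\pi\}$,
$$
U_0=r^{1-\beta}\phi_1(\theta),\qquad P_0=r^{1+\beta}\phi_2(\theta),\qquad \phi_i(\theta_0)=0,\quad\phi_i'(\theta_0)=-1,
$$
with $\phi_1>0$ on $[0,\theta_0)$. On the boundary of the cone, $\nabla U_0\cdot\nabla P_0=1$.

Put $\kappa=-\cot\theta_0$. Then $\phi_i''(\theta_0)=-(n-2)\kappa$ for both $i$, so $(\phi_2/\phi_1)'(\theta_0)=0$. We can therefore choose $a=r^{2\beta}b(\theta)$, with $b$ smooth and positive on the sphere, such that $P_0=aU_0$ for $\theta$ near $\theta_0$ and $|b'/b|$ is as small as we wish.

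Let $\Psi(r)\geq 0$ be smooth and convex, and vanish exactly for $r\le1$. Let $\chi(r)$ be a cutoff equal to $1$ for $r\le\frac12$ and to $0$ for $r\ge1$. In a cone slightly larger than $\{\theta<\theta_0\}$ put
$$
U=U_0-\Psi,\qquad P=aU+\chi(P_0-aU_0),\qquad\Omega^*=\{U>0\}.
$$
The domain $\Omega^*$ is bounded and coincides with the cone in $B_1$. The maximum principle on the spherical cap gives $\partial_eU_0>0$ for $\theta\le\theta_0$. Since $\Psi\le r\Psi'$, we have
$$
(x-\beta e)\cdot\nabla U\le-\beta(r-1)\Psi'-\beta\,\partial_eU_0<0\quad\text{on }\partial\Omega^*\setminus\{0\}.
$$
Thus $\Omega^*$ is smooth away from $0$ and star-shaped about $\beta e$, with a Lipschitz radial function.

The functions $F:=\Delta\Psi\ge0$ and $g:=-\Delta P$ vanish near $0$, so they extend smoothly to $\mathbb R^n$. The state and adjoint state of $\Omega^*$ are $U$ and $P$. On $\partial\Omega^*$, the function $\nabla U\cdot\nabla P=a|\nabla U|^2$ is positive, and equals $1$ near $0$. Any smooth extension $Q$ of it makes $\Omega^*$ stationary for $j=Q-gu$ with $\lambda=0$.

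### 4.2 A local minimiser for $n=6$

**The cone.** In $\mathbb R^6$ the function $r^{s-2}\psi_s(\theta)$ is harmonic for $\theta<\pi$, where
$$
\psi_s(\theta)=\frac1{\sin^3\theta}\int_0^\theta\sin st\,\sin t\,dt=\frac{\sin s\theta\cos\theta-s\cos s\theta\sin\theta}{(s^2-1)\sin^3\theta}.
$$
Put $\alpha_\pm=\arctan(\kappa/(3\pm\beta))$. Both $\psi_{3\pm\beta}$ vanish at $\theta_0$ if $(3\pm\beta)\theta_0=2\pi\pm\frac\pi2+\alpha_\pm$. In that case $\theta_0$ is the first zero of $\psi_{3-\beta}$, since $(3-\beta)\theta_0<2\pi$. These conditions read
$$
\theta_0=\frac{4\pi+\alpha_-+\alpha_+}6,\qquad \kappa=-\cot\theta_0,\qquad\beta=\frac{\pi-\alpha_-+\alpha_+}{2\theta_0}.
$$
For $(\kappa,\beta)\in[0.68,0.69]\times[0.69,0.70]$ we have $\alpha_-\in[0.286,0.292]$ and $\alpha_+\in[0.181,0.185]$. The three right hand sides then lie in $[2.1722,2.1739]$, $[0.686,0.689]$ and $[0.696,0.700]$. Brouwer's theorem gives a solution in this box, and we use it in Section 4.1.

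For this solution $0<\cot\beta\theta_0=\tan\frac{\alpha_--\alpha_+}2<0.056$. Hence $\beta^2+\kappa^2+\beta\kappa\cot\beta\theta_0<0.994$. It follows that
$$
\frac{\psi_s'}{\psi_s}(\theta_0)=\frac{1-s^2}{s\cot s\theta_0+\kappa}+3\kappa>4\kappa \tag{4.1}
$$
for $s=\beta$. Fix $s\in(\beta,1)$ for which (4.1) still holds, and choose $b$ so that $|\nabla\log\sqrt a|^2\le(s^2-c)/r^2$.

The function $v_0=r^{-2}\psi_s$ is positive for $\theta<\pi$ and satisfies $-\Delta v_0=s^2v_0/r^2$. Put $X=\nabla\log v_0$ and
$$
\Theta_0:=1-\nabla U_0\cdot\nabla P_0+\operatorname{div}(U_0P_0X).
$$
This function depends only on $\theta$ and vanishes at $\theta_0$. By (4.1), $\Theta_0'(\theta_0)=2(\psi_s'/\psi_s)(\theta_0)-8\kappa>0$.

**The cost.** With $\chi_1(r)=\chi(2r)$, put
$$
\Theta:=\chi_1\Theta_0-(1-\chi_1)U,\qquad Q:=\Theta+\nabla U\cdot\nabla P-\operatorname{div}(UPX).
$$
Then $Q=1$ near $0$ and $Q=\nabla U\cdot\nabla P$ on $\partial\Omega^*$, so $Q$ provides an extension as in Section 4.1. Integration by parts gives $\mathcal J(\Omega^*)=\int_{\Omega^*}\Theta$.

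Let $d$ be the distance to $\partial\Omega^*$ and $N:=\{d<\varepsilon r\}$, with $\varepsilon$ small. In $N$ we have $P=aU$ and $|\Theta|\approx d/r$. There $\Theta$ is negative inside $\Omega^*$ and positive outside.

**The comparison.** Let $\Omega=(\mathrm{id}+V)\Omega^*$, where $|V|,|\nabla V|\le\delta$. Let $\tau=V(0)$ be the displacement of the vertex. On $\partial\Omega\cup(\Omega\triangle\Omega^*)$ we have $d\le2(|\tau|+\delta r)$. For small $\delta$, this set therefore lies in $N\cup B_\varrho$ with $\varrho=C|\tau|$. If $\tau=0$, any small $\varrho>0$ will do.

Let $\tilde U,\tilde P$ be the products of $U,P$ with a standard cutoff that vanishes on $B_\varrho$ and equals $1$ outside $B_{2\varrho}$. The functions $f_1=F+\Delta\tilde U$ and $f_2=g+\Delta\tilde P$ are supported in $\bar B_{2\varrho}\setminus B_\varrho$. They are of size $O(\varrho^{-1-\beta})$ and $O(\varrho^{-1+\beta})$, respectively.

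Put $w=u_\Omega-\tilde U$. Then $-\Delta w=f_1$ in $\Omega$ and $\tilde P+aw\in H_0^1(\Omega)$. Test the equation for $\tilde P$ with $u_\Omega$, and that for $w$ with $\tilde P+aw$. This gives
$$
\mathcal J(\Omega)=\int_\Omega(Q-\nabla\tilde U\cdot\nabla\tilde P)+\int_\Omega\nabla w\cdot\nabla(aw)-\int_\Omega(af_1+f_2)w+O(\varrho^6). \tag{4.2}
$$
With $v=\sqrt a\,w$, Picone's inequality $|\nabla v|^2\ge\operatorname{div}(v^2X)+s^2v^2/r^2$ yields
$$
\int_\Omega\nabla w\cdot\nabla(aw)=\int_\Omega\big(|\nabla v|^2-|\nabla\log\sqrt a|^2v^2\big)\ge c\int_\Omega\frac{v^2}{r^2}+\int_\Omega\operatorname{div}(\tilde U\tilde PX),
$$
because $v^2=\tilde U\tilde P$ on $\partial\Omega$. The ray $\{\theta=\pi\}$, on which $X$ is singular, can be cut out: it has zero capacity, and the trace of $v$ vanishes near it.

The third term of (4.2) is bounded by $C\varrho^3\|v/r\|_{L^2}$ and can be absorbed by Young's inequality. All remaining integrands are bounded in $B_{2\varrho}$. Hence
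$$
\mathcal J(\Omega)-\mathcal J(\Omega^*)\ge c\int_{(\Omega\triangle\Omega^*)\setminus B_{2\varrho}}\frac dr\,dx-C\varrho^6. \tag{4.3}
$$
If $\tau=0$, let $\varrho\to0$ to conclude.

If $\tau\ne0$, note that the normals of the cone span $\mathbb R^6$. So $|\tau\cdot\nu|\ge c|\tau|$ on an open set of generators of fixed size. In $B_R$, with $R=c'|\tau|/\delta$ and $c'$ small, we have $|V-\tau|\le c'|\tau|$. Along those generators, $\Omega\triangle\Omega^*$ therefore contains a layer of thickness comparable to $|\tau|$ in $B_R\setminus B_{R/2}$. The right hand side of (4.3) is then at least
$$
c|\tau|^2R^4-C|\tau|^6\ge(c\delta^{-4}-C)|\tau|^6,
$$
which is positive for small $\delta$. This proves Theorem 2.3. ∎

### 4.3 Comments on the experiments in [DHH22]

In the first and third experiments of [DHH22] the optimal shape is a square, and $\frac12z^2=\lambda$ on its whole boundary. So the level set $\{Q=0\}$ must be excluded from our theorems. Theorem 2.1 shows conversely that every corner of a planar stationary Lipschitz shape lies on this level set.

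In the second experiment the multiplier at the disc is negative. For $\lambda<0$ the level set is empty, and every planar stationary Lipschitz shape with that multiplier is smooth. This agrees with the interpretation in [DHH22] of the corners left by the $H^1$ method as numerical artefacts.

## 5 Conclusion

For smooth data and $n\le4$, an optimal Lipschitz shape can have a corner only where a geometric constraint is active or where $j(x,0)=\lambda$. No sign condition on the state or the adjoint state is needed. In contrast to the scalar Bernoulli problem, Lipschitz regularity does not imply smoothness in general: this fails for stationary shapes from dimension three, and for local minimisers in dimension six.

Three questions remain open. We do not know whether a local minimiser can be singular for $n=5$. For $n=3$ and costs that are not concave in $u$, we have not excluded singular points that have no tangent cone and a Lipschitz constant above $3$. Finally, our singular examples have an affine cost, and we have not constructed one for the pure tracking cost with smooth $z$.
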